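# Optimal Decoding of Perturbed Stabilizer Codes by Quantum Neural Networks of Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information stored in the ground space of a stabilizer Hamiltonian has to be read out despite static perturbations and noise. For an $n$-qubit code of distance $d$, a $k$-local perturbation of strength $\lambda$ and errors on $p$ qubits, Zhong, Shtanko and Movassagh gave the bound $O(\lambda^{4\lceil (d-2p)/k\rceil})$ on the readout error of a quantum neural network (QNN) of unrestricted size. They asked whether logarithmic depth suffices. We construct an explicit network, with ancillas, that attains this error in depth $O(\log n)$ for every fixed $p$ and every $d$. For growing $p$, the only additional cost is that of a classical syndrome decoder. The network recovers the whole logical state, obeys a non-asymptotic bound, and has the optimal exponent for all error weights simultaneously. We require the errors to have distinct syndromes, as the earlier proof implicitly does. We also prove that this hypothesis cannot be dropped: without it the bound fails for every decoder, even on the surface code.

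---

A topological memory keeps quantum information in the degenerate ground space of a stabilizer Hamiltonian [1]. A real device implements this Hamiltonian only approximately. Under suitable conditions the degeneracy survives weak perturbations [2,3], but the ground states no longer satisfy the parity checks. Syndrome measurement then treats the perturbation as one more source of noise [4,5].

A coherent decoder can do better. Building on quantum convolutional networks [6], Zhong, Shtanko and Movassagh [5] found that a suitable QNN almost squares the readout error of standard quantum error correction (QEC). Their theorem provides a unitary and gives no bound on its complexity. The theory of approximate codes offers related recovery maps. The Petz map is near-optimal [7], and one such map can serve a whole error set [8]. Other constructions orthogonalize overlapping error spaces [9,10]. The general circuits for the Petz map [11,12] use a number of sequential rounds that grows with the required precision, which here is exponentially small in the distance.

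In this work we give a decoder whose depth does not grow with the order of perturbation theory that it must reproduce. Our main result, Theorem 2, strengthens Theorem 3 of Ref. [5] and answers its question about logarithmic depth when ancillas are allowed. Theorem 3 below shows that a nondegeneracy hypothesis is needed, both here and in Ref. [5]. Theorem 1 closes the gap between proof and numerics that Ref. [5] left open for standard QEC.

**Problem setup.** Consider an $[[n,\kappa,d]]$ stabilizer code with checks $S_a$, code space $\mathcal C$ and code projector $\Pi_0$. Let

$$H=H_0+\lambda V,\qquad H_0=\sum_a (I-S_a),\qquad V=\sum_\nu v_\nu K_\nu ,\tag{1}$$

where the $v_\nu$ are real and the $K_\nu$ are Hermitian Pauli operators of weight $|K_\nu|\le k$. Both sums have $\mathrm{poly}(n)$ terms, and no geometry is assumed. Let $\Delta$ be a lower bound on the gap of $H_0$; the value $\Delta=2$ is always valid. Define

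$$\xi=\frac{200\,|\lambda|}{\Delta}\sum_\nu|v_\nu|,\qquad q_w=\Big\lceil\frac{d-2w}{k}\Big\rceil .\tag{2}$$

Let $\Pi$ project onto the $2^\kappa$ lowest eigenstates of $H$. A logical state $\psi\in\mathcal C$ is stored as $W\psi$, where $W=\Pi\Pi_0(\Pi_0\Pi\Pi_0)^{-1/2}$ is the Schrieffer–Wolff isometry [13]. For $\kappa=1$, any other choice of codewords changes the decoder by one final single-qubit gate.

The stored state suffers a random Pauli error $P_\alpha$ of weight at most $p<d/2$. For $\kappa=1$, a decoder for the basis $Q\in\{X,Y,Z\}$ returns $\pm1$, so it is described by an observable $\hat O$ with $\|\hat O\|\le1$. Following Ref. [5], its generalization error for an input distribution $\mu$ is

$$\varepsilon_Q(\hat O)=\mathbb E_\alpha\int d\mu(\psi)\,\Big(\langle\psi|W^\dagger P_\alpha\hat OP_\alpha W|\psi\rangle-\langle\psi|Q|\psi\rangle\Big)^2.\tag{3}$$

Theorem 3 of Ref. [5] states that for each $Q$ and $p$ some unitary network has $\varepsilon_Q=O(\lambda^{4q_p})$ as $\lambda\to0$ with the code fixed.

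We call a set of errors *nondegenerate* if its elements have distinct syndromes. The errors of weight at most $p$ are nondegenerate when no nontrivial stabilizer has weight at most $2p$. This covers pure codes for all $p<d/2$, and the unrotated surface code for $p=1$. The proof in Ref. [5] treats the inverse of the matrix of Knill–Laflamme coefficients as bounded when $\lambda\to0$, which is true exactly in the nondegenerate case.

**Performance of standard decoding.** Standard QEC measures the syndrome, applies a minimum-weight correction and measures the logical operator. We denote its observable by $Q_{\rm QEC}$.

**Theorem 1** (standard decoding, informal). *For every stabilizer code, $\varepsilon_Q(Q_{\rm QEC})=O(\lambda^{2q_p})$. For noiseless input and suitably chosen codewords, $\varepsilon_Q(Q_{\rm QEC})=O(\lambda^{4\lceil d/2k\rceil})$.*

The first bound is a variant of Theorem 2 of Ref. [5] and serves as our baseline. For $k=1$ and odd $d$, the second improves the bound $O(\lambda^{2d})$ proved there to the scaling $O(\lambda^{2(d+1)})$ observed there numerically, also with optimized codewords. The proof is in Supplementary Information (SI) Section II.

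**Decoding using shallow QNN.** By a QNN we mean a circuit of parameterized one- and two-qubit gates with fixed wiring. We allow gates between any two qubits, and ancillas prepared in $|0\rangle$.

**Theorem 2** (shallow QNN decoding, informal). *Suppose that a classical circuit of size $N$ and depth $D$ identifies the elements of a nondegenerate error set from their syndromes. Then there is a QNN of size $N\,\mathrm{poly}(n)$ and depth $O(D+\log n)$ with the following property. For $\xi\le1/2$, after any error of weight $w$ from the set, it returns the logical state with diamond-norm error at most $\xi^{2q_w}$. In particular, for all $Q$ and $\mu$,*

$$\varepsilon_Q(Q_{\rm QNN})\le\mathbb E_\alpha\,\xi^{\,4\lceil (d-2|P_\alpha|)/k\rceil}.\tag{4}$$

A lookup table has $N=n^{O(p)}$ and $D=O(p\log n)$. So for fixed $p$ the network has polynomial size and depth $O(\log n)$, whatever the distance. The formal statement and proof are in SI Section III.

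The error bound is also stronger than that of Ref. [5], in three ways.

- The exponent depends on the weight of the error that occurred, and not on the largest allowed weight.
- The bound holds at finite $\lambda$, with no prefactor depending on the number of errors.
- One network serves all measurement bases and any number of logical qubits.

The first point matters for independent noise, where all weights occur. For a pure code with error probability $\eta$ per qubit, the logical error is at most $6\max(n\eta,\xi^{4/k})^{d/2}$ (Remark 2).

The construction has three steps. First we orthogonalize the perturbed error spaces in order of increasing weight, so that heavy errors cannot affect the decoding of light ones. Next we cancel a small coherent logical rotation that depends on the unknown error. Ordered orthogonalization and a counter-rotation also appear in Ref. [10], for noise generated by a single Hamiltonian.

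Finally, we write the resulting unitary as an average of Pauli operators with syndrome-dependent coefficients. All intermediate syndromes in a product of Pauli operators can be computed at once, so a term of high order costs only logarithmic depth. The circuit uses linear combinations of unitaries and oblivious amplitude amplification [14]. Parallel evaluation of the products in such a combination was used for Hamiltonian simulation in Ref. [15].

**Proposition 1** (optimality, informal). *A network of depth less than $\log_2d$ has error of order one. For $1\le w<d/2$, no decoder improves the exponent $4q_w$ for all $V$.*

The second statement goes back to Proposition 1 of Ref. [5]; SI Section IV has short proofs of both. Thus, for fixed $p$ and $d=n^{\Omega(1)}$, Theorem 2 is optimal in its exponent and, up to a constant factor, in its depth.

**Limitations of QNN decoding.** Suppose that two errors $P$ and $P'$ act identically on $\mathcal C$. Then $P-P'$ annihilates the unperturbed codewords and isolates a small component of the perturbed ones. That component can lie halfway to a logical error. A decoder that handles both $P$ and $P'$ must also handle their difference, and this limits its accuracy.

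**Theorem 3** (degenerate errors, informal). *Let every error of weight at most $p$ have positive probability.*

*(a) For the surface code with $p=2$, there are geometrically local perturbations for which every decoder has $\varepsilon_Z=\Omega(\lambda^{2d/(k-6)})$.*

*(b) For every $k\ge1$ and every even $q\ge2$, there is an instance with $q_p=q$ for which every decoder has $\varepsilon_Z=\Omega(\lambda^{2q+4})$.*

The bound $O(\lambda^{4q_p})$ is therefore false in case (a) for $k\ge13$ and large $d$. It is false in case (b) for $q\ge4$, even when $V$ consists of single-qubit fields. In case (b) no decoder gains more than a factor of order $\lambda^4$ over standard QEC, however large the distance. The proof is in SI Section V.

**Discussion.** For nondegenerate errors, the full advantage of coherent decoding needs no more depth, up to a constant factor, than classical decoding plus $\log n$. For degenerate errors the advantage can disappear.

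Several questions remain open. Our network uses polynomially many ancillas and is not convolutional, and we do not know whether an ancilla-free network of logarithmic depth can match it. Its parameters are explicit functions of $\lambda V$, but we do not prove that training finds them. For an extensive perturbation and a constant gap, $\xi\le1/2$ means $\lambda=O(1/n)$. Reaching constant $\lambda$ would require locality assumptions such as those of Refs. [2,3].

---

# Supplementary Information

Section I sets up the perturbation series and the tools for the lower bounds. Sections II and III prove Theorems 1 and 2. Section IV proves Proposition 1, and Section V proves Theorem 3.

## I. Perturbed stabilizer codes

Write $\sigma(K)$ for the syndrome of a Pauli operator $K$, and $\Pi_s$ for the projector onto syndrome $s$. The distance enters through the Knill–Laflamme property:

**(KL)** A Pauli operator with zero syndrome and weight less than $d$ acts on $\mathcal C$ as a multiple of the identity.

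For each attainable syndrome $s$, choose a Hermitian Pauli correction $C_s$ with $\sigma(C_s)=s$. Identifying $C_s\psi$ with $|s\rangle\otimes\psi$ factors the Hilbert space into a syndrome register and $\mathcal C$. In this frame,

$$K\Pi_s=|s'\rangle\langle s|\otimes (C_{s'}KC_s)\big|_{\mathcal C},\qquad s'=s+\sigma(K),\tag{S.1}$$

and the second factor is a logical Pauli operator times a phase. Measuring the syndrome and applying $C_s$ amounts to discarding the first factor.

For a function $f$ of the syndrome, put $\hat f=\sum_sf(s)\Pi_s$. Then

$$\hat fK=K\hat g,\qquad g(s)=f(s+\sigma(K)).\tag{S.2}$$

In Lemma 1 and Section III we rescale so that $\Delta=\sum_\nu|v_\nu|=1$. With $\rho=1/200$, this gives $\xi=|\lambda|/\rho$.

Call a series $O=\sum_j\lambda^jO^{(j)}$ in the real variable $\lambda$ *graded* if each $O^{(j)}$ is a finite sum $\sum_tK_t\hat f_t$ with $|K_t|\le jk$. Define

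$$\|O\|_\rho=\sum_j\rho^j\inf\sum_t\max_s|f_t(s)|,$$

where the infimum runs over such decompositions of $O^{(j)}$. By (S.2), this norm is submultiplicative and invariant under taking adjoints. The graded series of finite norm therefore form a Banach algebra. For $\xi\le1$,

$$O^{(j)}=0\ \text{ for all } j<m\quad\Longrightarrow\quad\|O(\lambda)\|\le\xi^m\|O\|_\rho .\tag{S.3}$$

**Lemma 1.** *For $\xi\le1$, the isometry $W$ is the sum of a graded series with constant term $\Pi_0$, and $\|W-\Pi_0\|_\rho\le0.016$.*

The next two lemmas are needed only for the lower bounds.

**Lemma 2.** *Let $V=-\sum_iK_i$, where the $K_i$ are Hermitian Pauli operators with disjoint supports. Suppose that the products $K_J=\prod_{i\in J}K_i$ have distinct syndromes, with unperturbed energies $E_J$. For small $\lambda$ we have $W=\sum_J\phi_JK_J\Pi_0$, where $\phi$ is the unit ground vector, with $\phi_\emptyset>0$, of*

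$$(h\phi)_J=E_J\phi_J-\lambda\sum_i\phi_{J\triangle\{i\}}.$$

*Moreover $\phi_J=\lambda^{|J|}(c_J+O(\lambda))$, where $c_\emptyset=1$ and $E_Jc_J=\sum_{i\in J}c_{J\setminus\{i\}}$. In particular $c_J>0$.*

In all asymptotic lower bounds, $\kappa=1$ and the error distribution is fixed. The input distribution $\mu$ is either uniform on the two eigenstates of $Q$ or has a fixed positive density on the Bloch sphere. The decoder may depend on $\lambda$ and $V$.

**Lemma 3.** *Let $E$ and $E'$ be linear combinations of errors of positive probability, with coefficients bounded as $\lambda\to0$. Suppose that $EW$ and $E'W$ are $O(\lambda^j)$ and that*

$$W^\dagger E^\dagger E'W=\lambda^t\big(aI+bL+O(\lambda)\big),\qquad b\ne0,$$

*where $L$ is a logical Pauli operator that anticommutes with $Q$. Then every decoder has $\varepsilon_Q=\Omega(\lambda^{4(t-j)})$.*

**Proof of Lemma 1.** Let $G_z=(z-H_0)^{-1}$. Since $\|\lambda V\|\le\rho$, the circle $|z|=1/2$ encloses exactly the lowest $2^\kappa$ eigenvalues of $H$. Expanding the resolvent gives

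$$\Pi=\Pi_0+\sum_{j\ge1}\lambda^j\oint_{|z|=1/2}\frac{dz}{2\pi i}\,G_z(VG_z)^j.\tag{S.4}$$

On this circle, $G_z$ is a function of the syndrome of modulus at most $2$. Hence $\Pi$ is graded, and $\|\Pi-\Pi_0\|_\rho\le b:=\sum_{j\ge1}(2\rho)^j=1/99$. Now

$$W=\Pi\Pi_0\,\big[I+\Pi_0(\Pi-\Pi_0)\Pi_0\big]^{-1/2},\tag{S.5}$$

and the binomial series gives $\|W-\Pi_0\|_\rho\le(1+b)(1-b)^{-1/2}-1<0.016$. $\square$

**Proof of Lemma 2.** For a unit vector $\psi\in\mathcal C$, the vectors $K_J\psi$ are orthonormal, and $H$ acts on their span by $h$. So $W'=\sum_J\phi_JK_J\Pi_0$ maps $\mathcal C$ isometrically onto the range of $\Pi$. Then $\Pi\Pi_0=W'W'^\dagger\Pi_0=\phi_\emptyset W'$, which gives $W=W'$. The ground state of $h$ is simple at $\lambda=0$, so $\phi$ is analytic there. Reaching $J$ from $\emptyset$ takes at least $|J|$ applications of the perturbation, so $\phi_J=O(\lambda^{|J|})$. The eigenvalue equation at order $|J|$ is the stated recursion. $\square$

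**Proof of Lemma 3.** Let $Q\psi_\pm=\pm\psi_\pm$ and

$$\beta=\max_{\alpha,\pm}\ \langle\psi_\pm|W^\dagger P_\alpha(I\mp\hat O)P_\alpha W|\psi_\pm\rangle ,$$

where $\alpha$ runs over the errors of positive probability. Then $\varepsilon_Q=\Omega(\beta^2)$. This is immediate for the two-point distribution. For a positive density, it holds because the $L^2(\mu)$ norm of $\psi\mapsto\langle\psi|G|\psi\rangle$ is a norm on Hermitian $2\times2$ matrices $G$.

Put $x=EW\psi_+$ and $x'=E'W\psi_-$. By the triangle inequality, $(I-\hat O)^{1/2}x$ and $(I+\hat O)^{1/2}x'$ have norm $O(\sqrt\beta)$. Therefore

$$2\langle x|x'\rangle=\langle x|(I-\hat O)|x'\rangle+\langle x|(I+\hat O)|x'\rangle=O(\sqrt\beta\,|\lambda|^j).$$

The left side has modulus $\Theta(|\lambda|^t)$, so $\beta=\Omega(\lambda^{2(t-j)})$. $\square$

**Remark 1.** A different choice of codewords does not avoid Lemma 3. For any choice, the values of $|\langle\psi_+|L|\psi_-\rangle|^2$ in the three bases sum to $2$, so the bound holds for $\max_Q\varepsilon_Q$.

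## II. Proof of Theorem 1

**Theorem 1** (formal). *Let $\kappa=1$, let each $C_s$ have minimum weight, and put $Q_{\rm QEC}=I\otimes Q$. For every Pauli error $P$ of weight $w<d/2$,*

$$W^\dagger PQ_{\rm QEC}PW=Q+O(\lambda^{q_w}).$$

*There is also a unitary $u(\lambda)$ on $\mathcal C$, independent of $Q$, such that $u^\dagger W^\dagger Q_{\rm QEC}Wu=Q+O(\lambda^{2\lceil d/2k\rceil})$.*

**Proof.** By Lemma 1, each term of order less than $q_w$ is a multiple of $\Pi_0K'PQ_{\rm QEC}PK\Pi_0$ with $|K|+|K'|+2w<d$. We claim that this operator equals $Q\,\Pi_0K'K\Pi_0$. Both vanish unless $\sigma(K)=\sigma(K')$. In that case $K$ and $K'$ agree on $\mathcal C$ up to a phase, by (KL). The lighter of $PK$ and $PK'$ has weight less than $d/2$, so by (KL) both agree on $\mathcal C$ with their common correction, up to phases. This proves the claim. Summing the terms shows that $W^\dagger PQ_{\rm QEC}PW$ agrees with $QW^\dagger W=Q$ below order $q_w$.

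Now let $t=\lceil d/2k\rceil$. The terms of $W$ of order less than $t$ have weight less than $d/2$. Hence $W=|v\rangle\otimes I+O(\lambda^t)$ for a vector $v$ that tends to $|0\rangle$. With $\hat v=v/\|v\|$, write

$$W=|\hat v\rangle\otimes G+\chi,\qquad(\langle\hat v|\otimes I)\chi=0,\qquad\chi=O(\lambda^t).$$

Then $G^\dagger G=I-\chi^\dagger\chi$. Choose $u$ by the polar decomposition so that $Gu\ge0$; this gives $Gu=I+O(\lambda^{2t})$. The cross terms in $u^\dagger W^\dagger(I\otimes Q)Wu$ vanish, which leaves $(Gu)Q(Gu)+O(\lambda^{2t})=Q+O(\lambda^{2t})$. $\square$

Squaring these two estimates in Eq. (3) gives the informal statement.

## III. Proof of Theorem 2

Boolean circuits have fan-in two and unrestricted fan-out.

**Theorem 2** (formal). *Let $\mathcal E$ be a set of Hermitian Pauli operators of weight less than $d/2$ with distinct syndromes. Suppose that a Boolean circuit of size $N\ge1$ and depth $D$ maps each $s$ to the element of $\mathcal E$ with syndrome $s$, or reports that there is none. Then there is a circuit of one- and two-qubit gates, of depth $O(D+\log n)$ and with $N\,\mathrm{poly}(n)$ gates and ancillas, whose wiring does not depend on $\lambda$ or the $v_\nu$. Whenever $\xi\le1/2$, its parameters can be set so that the channel $\mathcal D$ onto its $\kappa$ output qubits satisfies*

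$$\big\|\mathcal D(PW\,\cdot\,W^\dagger P)-\mathrm{id}\big\|_\diamond\le\xi^{2q_{|P|}}\qquad\text{for all }P\in\mathcal E.$$

When $\mathcal E$ consists of all errors of weight at most $p$, any decoder that is correct on $\mathcal E$ will do. The weight and syndrome of its output can be verified in depth $O(\log n)$.

We first define an ideal unitary $T$ and bound its error. We then show that a truncation of $T$ has a shallow circuit.

### A. The ideal decoder

Call $s$ *listed* if it is the syndrome of some $P\in\mathcal E$. In that case set $C_s=P$ and give $s$ the *level* $|P|$. Every other syndrome has level $n$, and its correction is given by a fixed $\mathbb F_2$-linear right inverse of $\sigma$. Both $C_s$ and the level can be computed in depth $O(D+\log n)$.

Let $\Gamma_w$ project onto the syndromes of level at most $w$, with $\Gamma_{-1}=0$, and let $\Lambda_w=\Gamma_w-\Gamma_{w-1}$. We use four maps on operators:

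$$\begin{aligned}
\mathcal A(O)&=\sum_{P\in\mathcal E}PO\Pi_0P,&\qquad \langle O\rangle&=2^{-\kappa}\,\mathrm{Tr}_{\mathcal C}(O)\otimes I,\\
\mathrm{diag}\,O&=\sum_s\Pi_sO\Pi_s,&\mathcal B_l(O)&=\sum_{w=0}^n(\Gamma_{w-1}O)^l\Lambda_w .
\end{aligned}\tag{S.6}$$

They act on terms $K\hat f$ as follows.

1. The map $\mathcal A$ replaces $f(s)$ by $\pm f(0)$ if $s$ is listed, and by $0$ otherwise. The sign records whether $K$ commutes with $C_s$. This uses nondegeneracy, since each syndrome receives at most one contribution.
2. By (S.1), $\langle\cdot\rangle$ multiplies $f(s)$ by the indicator that $C_{s+\sigma(K)}KC_s$ is a scalar on $\mathcal C$. The map $O\mapsto O-\langle O\rangle$ multiplies it by the complementary indicator.
3. The map $\mathrm{diag}$ multiplies $f$ by the indicator that $\sigma(K)=0$.
4. A product of $l$ terms in $O^l$ visits a sequence of syndromes $s_0=s,s_1,\dots,s_l$. In $\mathcal B_l(O)$, this product is multiplied by the indicator that $s_1,\dots,s_l$ all have lower level than $s_0$.

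Hence all these maps preserve the grading. Those in items 1–3 do not increase $\|\cdot\|_\rho$, and $\|\mathcal B_l(O)\|_\rho\le\|O\|_\rho^l$.

Define, in order,

$$\begin{aligned}
A&=I+\mathcal A(W-\Pi_0),&\qquad B&=\sum_{l\ge0}(-1)^l\mathcal B_l(A^\dagger A-I),\\
F&=AB,& U&=F(F^\dagger F)^{-1/2},\\
R&=U^\dagger A,& R_0&=\langle R\rangle,\quad r=R-R_0,\\
\zeta&=\tfrac12\,\mathrm{diag}(R_0^\dagger r-r^\dagger R_0),&\tau&=-(R_0^{-1})^\dagger\zeta R_0^{-1},\quad T=e^\tau U^\dagger .
\end{aligned}\tag{S.7}$$

To bound these series, write each factor as its constant term plus a deviation, and expand inverses and square roots in that deviation. The triangle inequality and submultiplicativity give:

| Series | Bound on $\Vert\cdot\Vert_\rho$ |
|---|---|
| $A-I$ | $0.016$ |
| $A^\dagger A-I$ | $1.016^2-1<0.033$ |
| $F-I$ | $1.016/0.967-1<0.051$ |
| $F^\dagger F-I$ | $1.051^2-1<0.105$ |
| $U-I$ | $1.051/\sqrt{0.895}-1<0.111$ |
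| $R-I,\ R_0-I,\ r$ | $1.111\cdot1.016-1<0.13$ |
| $\tau$ | $1.13\cdot0.13/0.87^2<0.2$ |
| $T-I$ | $1.111\,e^{0.2}-1<0.36$ |

So every series in the table converges, is graded, and has zero constant term. The operator $U$ is unitary and $\tau$ is anti-Hermitian, so $T$ is unitary.

**Lemma 4.** *Let $\xi\le1$, $P\in\mathcal E$ and $q=q_{|P|}$. Applying $TPW$ and discarding the syndrome register gives a channel within diamond distance $0.24\,\xi^{2q}$ of the identity.*

**Proof.** Let $s=\sigma(P)$, and write $|s\rangle$ also for the isometry $\psi\mapsto|s\rangle\otimes\psi=P\psi$. The syndromes in $\mathcal E$ are distinct, so $A|s\rangle=PW$. Thus $R|s\rangle$ is an isometry, and $TPW=e^\tau R|s\rangle$.

*Step 1: $R$ never raises the level.* By definition,

$$B\Lambda_w=\big[I+\Gamma_{w-1}(A^\dagger A-I)\big]^{-1}\Lambda_w .$$

Multiply on the left by $\Gamma_{w-1}[I+\Gamma_{w-1}(A^\dagger A-I)]=\Gamma_{w-1}A^\dagger A$. This gives $\Gamma_{w-1}A^\dagger F\Lambda_w=0$ for all $w$. Taking adjoints shows that $F^\dagger A$ never raises the level. Neither does $B$, and hence neither does $F^\dagger F=F^\dagger AB$. Being Hermitian, $F^\dagger F$ preserves the level. The claim follows from $R=(F^\dagger F)^{-1/2}F^\dagger A$.

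*Step 2: $r|s\rangle$ and $\tau$ are small.* By Step 1 and (S.1), $R^{(j)}|s\rangle$ is a combination of operators $|s'\rangle\otimes C_{s'}KC_s$ with $|C_{s'}|\le|P|$ and $|K|\le jk$. For $j<q$, the operator $C_{s'}KC_s$ has weight less than $d$, so it is a scalar on $\mathcal C$. Hence $r\Pi_s$ vanishes below order $q$.

Next, $R_0$ acts only on the syndrome register and $\langle r\rangle=0$, so $\langle\zeta\rangle=0$. Every term of $\zeta^{(j)}$ has $\sigma(K)=0$ and $|K|\le jk$. For $jk<d$, (KL) gives $\zeta^{(j)}=\langle\zeta^{(j)}\rangle=0$. So $\tau$ also vanishes below order $q$, and (S.3) yields

$$\big\|r|s\rangle\big\|\le0.13\,\xi^q,\qquad\|\tau\|\le0.2\,\xi^q .\tag{S.8}$$

*Step 3: the first-order error cancels.* Write $R_0|s\rangle=|v\rangle\otimes I$. Then

$$TPW=|v\rangle\otimes I+\chi,\qquad\chi=r|s\rangle+(e^\tau-I)R|s\rangle,\qquad\|\chi\|\le0.33\,\xi^q .$$

Using $R_0^\dagger\tau R_0=-\zeta$, we find

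$$(\langle v|\otimes I)\chi=\tfrac12\langle s|R_0^\dagger r+r^\dagger R_0|s\rangle+\langle s|R_0^\dagger\big[\tau r+(e^\tau-I-\tau)R\big]|s\rangle .$$

Since $\langle s|R^\dagger R|s\rangle=I$, the first term equals $\frac12(1-\|v\|^2)I-\frac12\langle s|r^\dagger r|s\rangle$. Also $\|e^\tau-I-\tau\|\le\|\tau\|^2/2$. Therefore $(\langle v|\otimes I)\chi=\frac12(1-\|v\|^2)I+u$, where

$$\|u\|\le\big[\tfrac12\,0.13^2+1.13\,(0.2\cdot0.13+\tfrac12\,0.2^2)\big]\xi^{2q}\le0.061\,\xi^{2q}.$$

Let $O$ be any operator of norm at most one on $\mathcal C$ and a reference system. Then

$$(TPW)^\dagger(I\otimes O)(TPW)-O=Ou+u^\dagger O+\chi^\dagger(I\otimes O)\chi .$$

The right side has norm at most $(0.122+0.33^2)\,\xi^{2q}<0.24\,\xi^{2q}$. By duality, this bounds the diamond distance. $\square$

### B. Parallel evaluation of the series

A *program* of cost $a\ge0$ consists of:

- a string $y$ of independent random bits with arbitrary biases;
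- a Boolean circuit that computes from $y$ a Pauli operator $K_y$, including its phase;
- a Boolean circuit that computes bits $g_1,g_2,\dots$ from $y$ and a syndrome $s$;
- complex numbers $c_1,c_2,\dots$ of modulus at most one.

It represents the operator

$$a\,\mathbb E_y\,K_y\hat f_y,\qquad f_y(s)=\prod_{i:\ g_i(y,s)=1}c_i .\tag{S.9}$$

Its depth is that of its circuits. Its size counts their gates, inputs and outputs. Note that $K_y$ does not depend on $s$.

**Lemma 5.** *Let $O_1,\dots,O_l$, with $l\le\mathrm{poly}(n)$, have programs of costs $a_i$, depth at most $h$ and size at most $\Sigma$. Each of the following has a program of depth $O(h+D+\log n)$ and size $(\Sigma+N)\,\mathrm{poly}(n)$:*

*(i) $\sum_ib_iO_i$, with cost $\sum_i|b_i|a_i$;*

*(ii) $O_l\cdots O_1$, with cost $\prod_ia_i$, and $\mathcal B_l(O_1)$, with cost $a_1^l$;*

*(iii) $O_1^\dagger$, $\mathcal A(O_1)$, $\langle O_1\rangle$, $O_1-\langle O_1\rangle$ and $\mathrm{diag}\,O_1$, with cost $a_1$.*

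*The new Boolean circuits do not depend on the costs, biases or complex coefficients.*

**Proof.** We can multiply $f_y$ by a computed indicator or sign by adding one bit $g$ with $c=0$ or $c=-1$.

(i) Sample an index $i$ with probability proportional to $|b_i|a_i$, or arbitrarily if all of these vanish. The index can be taken to be the position of the first $1$ among $l$ independent biased bits, which is found in depth $O(\log l)$. Run all $l$ programs in parallel. Output the Pauli operator of the selected program, and set the bits $g$ of the others to zero. For each $i$, one more bit, equal to $1$ when $i$ is selected, supplies the phase of $b_i$.

(ii) Use independent strings $y_1,\dots,y_l$ and compute all $K_{y_i}$ in parallel. By (S.2), the product has Pauli operator $K_{y_l}\cdots K_{y_1}$ and coefficient

$$\prod_if_{y_i}(s_{i-1}),\qquad s_i=s+\sum_{i'\le i}\sigma(K_{y_{i'}}).$$

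Each bit of each $s_i$ is a parity of $\mathrm{poly}(n)$ known bits, so all of them are obtained in depth $O(\log n)$. The $l$ circuits for the bits $g$ then run in parallel. The Pauli product is computed by a binary tree on each qubit, followed by a tree that adds the phases modulo four. The total depth is $2h+O(\log n)$. For $\mathcal B_l$, also compute the levels of all the $s_i$ in parallel and include the indicator of item 4.

(iii) For the adjoint, output $K_y^\dagger$, conjugate the $c_i$, and evaluate the bits $g$ at $s+\sigma(K_y)$. For $\mathcal A$, evaluate the bits $g$ at the zero syndrome, and include the sign and indicator of item 1. For the remaining maps, include the indicators of items 2 and 3. The operator $C_{s'}K_yC_s$ is a scalar on $\mathcal C$ exactly when it commutes with $2\kappa$ fixed logical generators. So each case needs at most two evaluations of the classical decoder and some parities. $\square$

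Set $m=4d+5$. Define $\widetilde T$ by the same formulas as $T$, but stop every infinite sum after its $m$-th power. This applies to (S.4), to the two binomial series, to the sum defining $B$, and to the series for $R_0^{-1}$ and $e^\tau$.

**Lemma 6.** *For $\xi\le1$ we have $\|\widetilde T-T\|\le0.72\,\xi^{m+1}$. The operator $\widetilde T$ has a program of cost $2$, depth $O(D+\log n)$ and size $N\,\mathrm{poly}(n)$.*

**Proof.** Each truncated power series has an argument with zero constant term, so $\widetilde T$ and $T$ agree through order $m$. The estimates of Lemma 1 and of the table also hold after truncation. Hence $\|\widetilde T-T\|_\rho\le0.72$, and (S.3) gives the first claim.

Next we replace the contour integral by a finite sum. For $0<|z|<1$,

$$G_z=\frac{\Pi_0}{z}-\sum_{l\ge0}z^lH_0^{-l-1},$$

where the inverse is taken on $\mathcal C^\perp$. Let $\widetilde G_z$ keep $\Pi_0/z$ and the terms with $l<m$. The coefficient $\Pi^{(j)}$ is the residue of $G_z(VG_z)^j$ at zero. Each of the $j+1$ factors contributes a power of $z$ that is at least $-1$, so only terms with $l<j$ contribute to the residue. For $j\le m$ we may therefore use $\widetilde G_z$. The Laurent polynomial $z\widetilde G_z(V\widetilde G_z)^j$ has exponents between $-m$ and $m^2$. Thus

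$$\lambda^j\Pi^{(j)}=\frac1{m^2+1}\sum_z z\,\widetilde G_z(\lambda V\widetilde G_z)^j,\qquad1\le j\le m,\tag{S.10}$$

where $z$ runs over $m^2+1$ equally spaced points of the circle $|z|=1/2$.

At these points, $\widetilde G_z$ is a function of the Hamming weight of $s$, of modulus at most $2$. It has a program of cost $2$ and depth $O(\log n)$, with one bit $g$ for each value of the Hamming weight. Likewise $I$ and $\Pi_0$ have programs of cost $1$. By the construction in Lemma 5(i), $\lambda V$ has a program of cost $|\lambda|\le\rho$. So (S.10) has a program of cost at most $(2\rho)^j$, which is the bound used in Lemma 1.

Now follow (S.5) and (S.7), representing each quantity by its deviation from its constant term. A truncated power series takes one round of Lemma 5(ii) and one round of Lemma 5(i). The total number of rounds is an absolute constant, so the final depth is $O(D+\log n)$ and the final size is $N\,\mathrm{poly}(n)$.

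Costs combine by the same rules that produced the table. So $\widetilde T$ has a program of some cost $a\le1.36$. A constant bit $g=1$ with $c=a/2$ lets us raise the cost to exactly $2$. $\square$

### C. The quantum circuit

We use two published facts.

- A Boolean circuit of size $\Sigma$ and depth $h$ has an equivalent circuit with fan-out two, size $O(\Sigma)$ and depth $O(h+\log\Sigma)$ [16]. With a fresh ancilla for each wire, it can be computed and uncomputed reversibly within the same bounds.
- A Clifford unitary on $n'$ qubits is a constant number of single-qubit layers and CNOT circuits [17]. Each CNOT circuit can be implemented in depth $O(\log n')$ with $O(n'^2)$ ancillas that are returned to $|0\rangle$ [18].

The second fact applies to coherent syndrome extraction and to the inverse of the encoding circuit.

**Proof of Theorem 2.** Take the program of Lemma 6, and let $\mathcal V$ be the following unitary.

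1. Prepare $\sum_y\sqrt{\Pr(y)}\,|y\rangle$ with one layer of single-qubit rotations.
2. Extract the syndrome coherently and compute all the bits $g_i$.
3. Controlled on each $g_i$, apply to a separate ancilla a gate whose $\langle0|\cdot|0\rangle$ entry is $c_i$.
4. Undo step 2.
5. Compute the description of $K_y$, apply $K_y$ to the data qubit by qubit, and uncompute the description.
6. Undo step 1.

By (S.9), the block of $\mathcal V$ with all ancillas in $|0\rangle$ is $\widetilde T/2$. After deleting unused gates we may assume $N=O(n2^D)$. So $\mathcal V$ has depth $O(D+\log n)$ and size $N\,\mathrm{poly}(n)$. The numbers $\lambda$ and $v_\nu$ enter only through the gate parameters in steps 1, 3 and 6.

Let $\mathcal R=I-2|0\rangle\langle0|$ act on the ancillas. It can be implemented with a tree of OR gates within the same bounds. As in Ref. [14], put $\mathcal U=-\mathcal V\mathcal R\mathcal V^\dagger\mathcal R\mathcal V$. Expanding the two reflections gives

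$$\langle0|\mathcal U|0\rangle=\tfrac32\widetilde T-\tfrac12\widetilde T\widetilde T^\dagger\widetilde T .$$

Let $\delta=0.72\,\xi^{4d+6}$. Since $T$ is unitary, this block differs from $T$ by at most $\frac32\delta+\frac12[(1+\delta)^3-1]\le5\delta$. For every unit vector $\varphi$ of the data and a reference system, it follows that

$$\big\|\,\mathcal U|0\rangle\varphi-|0\rangle T\varphi\,\big\|^2=2-2\,\mathrm{Re}\,\big\langle T\varphi,\ \langle0|\mathcal U|0\rangle\varphi\big\rangle\le10\,\delta .$$

So $\mathcal U$ implements $T$, without postselection, with diamond-norm error at most

$$2\sqrt{10\delta}<5.4\,\xi^{2d+3}\le0.68\,\xi^{2d}.$$

The last inequality uses $\xi\le1/2$.

After $\mathcal U$, the network extracts the syndrome, computes and applies $C_s$, and inverts the encoding circuit. This moves the factor $\mathcal C$ onto $\kappa$ output qubits in depth $O(D+\log n)$. By Lemma 4 and $q=q_{|P|}\le d$, the total error is at most $(0.24+0.68)\,\xi^{2q}\le\xi^{2q}$. $\square$

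Measuring $Q$ on the output qubit gives Eq. (4).

**Remark 2.** Suppose that $\mathcal E$ contains all errors of weight less than $d/2$, and that each qubit independently suffers a Pauli error with probability $\eta\le1/n$. Put $\gamma=\max(n\eta,\xi^{4/k})$. Weight $w$ has probability at most $\gamma^w/w!$. It causes an error of at most $\xi^{2q_w}\le\gamma^{d/2-w}$ if $w<d/2$, and at most $2$ otherwise. The diamond-norm error of the averaged channel is therefore at most $2e\,\gamma^{d/2}\le6\gamma^{d/2}$.

**Remark 3.** Ancillas are needed only for efficiency. The operator $T$, followed by the change of frame of Section I, is a unitary on the $n$ data qubits. By Lemma 4, the error bound of Theorem 2 also holds in the ancilla-free model of Ref. [5], where depth is unrestricted.

## IV. Proof of Proposition 1

**Proposition 1** (formal). *Let $\kappa=1$.*

*(i) If $\xi\le1$ and $\mu$ is uniform on the eigenstates of $Q$, then every network of depth less than $\log_2d$ has $\varepsilon_Q\ge0.9$.*

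*(ii) For every $k\ge1$ and $1\le w<d/2$, there are a $k$-local $V$, a basis $Q$ and two equally likely errors of weight $w$ for which every decoder has $\varepsilon_Q=\Omega(\lambda^{4q_w})$.*

**Proof.** (i) The light cone of the output qubit contains fewer than $d$ data qubits. So $\Pi_0P\hat OP\Pi_0$ is a multiple of $\Pi_0$ for every Pauli error $P$. By Lemma 1, $W^\dagger P\hat OPW$ is within $0.032$ of a scalar. The two labels differ by $2$, so $\varepsilon_Q\ge(1-0.032)^2>0.9$.

(ii) We use the perturbation of Ref. [5]. Split a logical Pauli operator of weight $d$ as $L=PK_1\cdots K_qP'$, with disjoint supports, $|P|=|P'|=w$, $1\le|K_i|\le k$ and $q=q_w$. Every nonempty proper subproduct has nonzero syndrome. Otherwise it would be a scalar on $\mathcal C$ by (KL), and its complement would be a lighter logical operator. Lemma 2 applies to $V=-\sum_iK_i$ and gives

$$W^\dagger PP'W=\Big(\sum_J\phi_J\phi_{J^c}\Big)L=\lambda^q\Big(\sum_Jc_Jc_{J^c}+O(\lambda)\Big)L .$$

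All $c_J$ are positive. Choose $Q$ to anticommute with $L$, and apply Lemma 3 with $j=0$ and $t=q$. $\square$

## V. Proof of Theorem 3

In this section each violated check costs energy $2$. Both examples have $n-1$ independent checks, as in Ref. [5].

**Theorem 3** (formal). *Let every Pauli error of weight at most $p$ have positive probability.*

*(a) Let $j,\ell\ge1$ and $d=2j\ell>4$. For the unrotated planar surface code of distance $d$ and $p=2$, there is a geometrically local $V$ with $k=\ell+6$ such that every decoder has $\varepsilon_Z=\Omega(\lambda^{4j})$.*

*(b) Let $k,j\ge1$ and $p\ge j+2$. There are a stabilizer Hamiltonian of distance $d=2p+2jk$, so that $q_p=2j$, and a $k$-local $V$ such that every decoder has $\varepsilon_Z=\Omega(\lambda^{4j+4})$.*

**Proof of (a).** In the surface code [19], take a straight logical string $X_L=X_1\cdots X_d$. Cut it into consecutive pieces $K_1,\dots,K_{2j}$ of length $\ell$. For $1\le t<2j$, let $\bar S_t$ be the $Z$-check at the junction of $K_t$ and $K_{t+1}$. It anticommutes with these two pieces, and there are no other anticommuting pairs of a check and a piece. Set

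$$V=-K_1-K_{2j}-\sum_{t=2}^{2j-1}K_t\,\frac{I-\bar S_{t-1}\bar S_t}{2}.$$

Checks have weight at most four, so each term is Hermitian and acts on at most $\ell+6$ qubits. The first two terms create or remove an excitation at $\bar S_1$ and at $\bar S_{2j-1}$. Each of the others moves an existing excitation between neighboring junctions.

Violating the middle check $\bar S_j$ therefore takes at least $j$ applications of $V$. Exactly two sequences of length $j$ do so, one from each end, and along both the energy is $2$ after every step. The residue of $(-\lambda)^j/[z(z-2)^j]$ at zero is $(\lambda/2)^j$. So (S.4) and (S.5) give

$$\frac{I-\bar S_j}{2}\,W=\Big(\frac\lambda2\Big)^jK_1\cdots K_j\,(I+X_L)\Pi_0+O(\lambda^{j+1}).$$

Write $\bar S_j=PP'$ with $|P|,|P'|\le2$, and put $E=E'=(P-P')/2=P(I-\bar S_j)/2$. Then $EW=O(\lambda^j)$ and

$$W^\dagger E^\dagger EW=2(\lambda/2)^{2j}\big(I+X_L+O(\lambda)\big).$$

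Lemma 3 with $t=2j$ completes the proof. $\square$

**Remark 4.** If $\ell\ge12j$, then $q_2=2j$. In that case part (a) matches the upper bound of Theorem 1, so standard QEC already has the optimal exponent.

**Proof of (b).** *The code.* Take a Shor code [20] with at least $d$ blocks of $d$ qubits each. Its checks are $ZZ$ on the edges of a spanning tree in each block, and $X^{\otimes2d}$ on each pair of consecutive blocks. The distance is $d$, and $X_L=X^{\otimes d}$ on the first block is a logical operator.

Given a connected multigraph on the first block, use one of its spanning trees for the checks of that block. For each remaining edge, multiply its $ZZ$ operator into a separate $Z$-check of another block, taking as many blocks as needed. The result is an independent generating set of the same stabilizer group. Flipping a set of qubits in the first block now costs twice the number of edges that leave the set.

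Our multigraph has two identical halves. Each half has a root, $j+1$ *probes* $a=1,\dots,j+1$, a further $p-j-2$ idle qubits, and $j$ *groups* of $k$ qubits. The edges are:

- one edge between the two roots, and one from each idle qubit to its root;
- a path through each group;
- an edge from the first qubit of each group to each probe in the same half;
- $a$ parallel edges from probe $a$ to its root.

Let $V=-\sum_iK_i$, where the $K_i$ are $X$ on each probe and $X^{\otimes k}$ on each group.

*The perturbed codewords.* The roots are never flipped and the graph is connected, so Lemma 2 applies. The energy is additive over the halves. Hence $W=\Phi\Phi'\Pi_0$, where $\Phi=\sum_J\phi_JK_J$ acts on the first half and $\Phi'$ is its copy on the second.

In one half, flipping $t$ groups and no probe costs $2(j+1)t$. The corresponding leading coefficient is $(2j+2)^{-t}$. Flipping $t$ groups and only probe $a$ costs $2(a+j)+2(j-1)t$. By symmetry among the groups, the amplitude of such a configuration depends only on $a$ and $t$. Write it as $\lambda^{t+1}c_{a,t}(\lambda)$. Lemma 2 gives

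$$\big[2(a+j)+2(j-1)t\big]\,c_{a,t}(0)=t\,c_{a,t-1}(0)+(2j+2)^{-t}.$$

Let $f$ solve $f'=1-2(j-1)f$ with $f(0)=1/(2j+2)$. It is strictly increasing. Integration by parts shows that the recursion is solved by

$$c_{a,t}(0)=\int_0^\infty e^{-2(a+j)x}f(x)^t\,dx,\qquad1\le a\le j+1,\quad0\le t\le j .$$

This square matrix is invertible. Indeed, a nonzero real combination of the $j+1$ exponentials changes sign at most $j$ times. Some polynomial in $f$ of degree at most $j$ changes sign at exactly the same points, and the product of the two has a nonzero integral. For small $\lambda$ there are therefore bounded numbers $\gamma_a(\lambda)$ with

$$\sum_a\gamma_a\,c_{a,t}(\lambda)=\delta_{t,j},\qquad0\le t\le j .\tag{S.11}$$

*The errors.* Label the root of the first half by $0$. Let $X_{\mathcal S}$ flip its root, probes and idle qubits, which are $p$ qubits in total. Define

$$E=X_{\mathcal S}\sum_a\gamma_aX_a\,\frac{I-Z_0Z_a}{2}\prod_{a'\ne a}\frac{I+Z_0Z_{a'}}{2}.$$

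This is a combination of Pauli operators of weight at most $p$, with bounded coefficients. Its $a$-th term selects the configurations in which $a$ is the only flipped probe, and flips that probe back. By (S.11), only the configuration with all $j$ groups flipped survives the sum over $a$. Thus

$$EW=\lambda^{j+1}X_{\rm half}\,\Phi'\Pi_0,$$

where $X_{\rm half}$ flips the whole first half. Define $E'$ in the same way on the second half. Since $\Phi$ and $\Phi'$ equal $I+O(\lambda)$, both $EW$ and $E'W$ are $O(\lambda^{j+1})$, and

$$W^\dagger E^\dagger E'W=\lambda^{2j+2}\big(X_L+O(\lambda)\big).$$

Lemma 3 gives $\varepsilon_Z=\Omega(\lambda^{4j+4})$. $\square$
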